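# Efficient Representation of Generalized Convex Functions and their Conjugates

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized convex functions (GCFs) can be approximated by layers $x\mapsto\max_i\{\Phi(x,y_i)-p_i\}$. Their definition is symmetric in $x$ and $y$, and we ask whether the number of branches needed is symmetric too. For pruned layers we show that it is, for every kernel, up to a logarithm and a factor 2 in the error. The governing quantity is the tropical rank $R(\epsilon)$ of the kernel at margin $\epsilon$. Some layers need $R(\epsilon)$ branches at error $\epsilon$, and every layer can be pruned to $O(R(\epsilon)\log R(\epsilon))$ branches at error $2\epsilon$ (Theorem 4.1). The factor 2 is optimal, and for power-law rates the logarithm disappears (Theorem 4.4). It follows that no continuous parameterization, however deep, has a better worst-case exponent than this shallow layer. We compute the exponent for smooth kernels of constant rank and give applications to (i) optimal transport and (ii) mechanism design.

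## 1 Introduction

A universal approximation theorem says that an architecture can represent a class of functions. Anyone training it also needs to know how large it must be, and whether another architecture could be much smaller.

Nehzati (2025) proposes to learn GCFs with a single layer that takes the maximum of finitely many shifted sections of a kernel $\Phi(x,y)$. That paper proves universality for Lipschitz kernels on compact domains, and leaves approximation rates and deeper architectures for future work. It treats functions of $x$ only, since the roles of $x$ and $y$ can be exchanged.

Exchanging the roles need not preserve the size of a layer. For the inner product, the conjugate of a maximum of $n$ affine functions can have exponentially many pieces, just as a polytope can have few facets and many vertices. The difference matters in practice: a transport problem has two potentials, and a mechanism can be described by its indirect utility or by its price schedule. This suggests the following question.

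> If narrow layers suffice for the GCFs on one side of a kernel, do they suffice on the other side?

We answer it by tying the width to a property of the kernel that does not distinguish the two sides.

**Contributions.**

- A pruning theorem and a duality theorem for arbitrary real kernels on arbitrary sets, with absolute constants.
- A characterization of all power-law pruning rates up to constant factors, with lower bounds that apply to other architectures.
- The rate $\epsilon^{-k/2}$ for smooth kernels whose mixed Hessian has constant rank $k$, and results for gradients and log-sum-exp layers.
- A formula for the worst-case bias of entropic transport, and a menu-size bound for general valuations.

Section 2 discusses earlier work and Section 3 defines width and rank. Section 4 states the main results. Sections 5 and 6 give applications and examples, and Section 7 says what remains open. The proofs are in the appendix.

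## 2 Related Work

Lipschitz convex functions of $d$ variables can be approximated within $\epsilon$ by $O(\epsilon^{-d/2})$ affine pieces (Dudley, 1974; Bronshtein and Ivanov, 1975; Balázs et al., 2015). Closest to our problem is Gaubert et al. (2011), who study pruning in max-plus methods. They obtain sharp asymptotics for quadratic branches with a common Hessian and propose pruning heuristics. Pirani (2026) shows that, for a convex quadratic, the rank of its Hessian replaces $d$. These bounds use Euclidean structure and smoothness. Our main theorems use neither.

Hundrieser et al. (2024) exploit the fact that generalized conjugation preserves metric entropy. That symmetry concerns the number of functions in a class. It does not say that any one of them has a short representation.

Our rank is a version with a margin of the tropical rank (Develin et al., 2005). Related principles are known elsewhere. Rudelson and Vershynin (2006) identify entropy with a combinatorial dimension under a regularity condition, and Brakensiek and Guruswami (2025) control sparsifiers of Boolean sums by non-redundancy.

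We borrow several ideas. The exchangeability argument is the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). The minimax step follows its use in sample compression by Moran and Yehudayoff (2016). Two-step domination in digraphs is due to Landau (1953) and Chvátal and Lovász (1974). The topological lower bound follows DeVore et al. (1989), and smoothed layers are treated by sensitivity sampling (Langberg and Schulman, 2010). The constant-rank proof uses Minty's change of variables, as in McCann et al. (2012).

On the transport side, Carlier et al. (2023) find the order of the entropic bias for nondegenerate costs. Nenna and Pegon (2023) extend the lower bound to degenerate costs, with a general upper bound that depends on the dimensions of the marginals. Section 5.1 closes this gap for smooth two-marginal costs of constant rank.

## 3 Background

### 3.1 Generalized Convexity

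Let $X,Y$ be nonempty sets and $\Phi:X\times Y\to\mathbb R$. A *branch* is a function $\Phi(\cdot,y)-p$ with $y\in Y$ and $p\in\mathbb R$. The class $\mathcal C^Y(X)$ consists of the real-valued suprema of branches. A *layer* is a finite nonempty family of branches $(g_i)_{i\in I}$. It computes $f_I$, where
$$f_S=\max_{i\in S}g_i,\qquad f_\emptyset=-\infty .$$

By the *standard setting* we mean that $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ are compact and $\Phi$ is Lipschitz. There, every $f\in\mathcal C^Y(X)$ is a uniform limit of layers (Nehzati, 2025, Proposition 4.1). Constants $c,C$ in this setting may depend on $X,Y,\Phi$. We assume the standard setting only where we say so.

### 3.2 Width and Rank

**Definition 3.1 (Width).** To *prune a layer within $\epsilon$* is to choose $S\subseteq I$ with $f_S\ge f_I-\epsilon$ on $X$. The *pruning width* $W_Y(\epsilon)$ is the least $n$ such that every layer can be pruned within $\epsilon$ to at most $n$ branches.

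In the standard setting, the *trainable width* $w_Y(\epsilon)$ is the least $n$ such that every $f\in\mathcal C^Y(X)$ is within uniform distance $\epsilon$ of some layer with at most $n$ branches. Exchanging the variables defines $W_X$ and $w_X$.

We have $w_Y(\epsilon)\le W_Y(\epsilon)$. Indeed, approximate $f$ by a layer within $\epsilon/2$, prune within $\epsilon$, and add the constant $\epsilon/2$.

**Definition 3.2 (Rank).** An *$\epsilon$-matching* of size $n$ consists of pairs $(x_i,y_i)$ and numbers $u_i,p_i$, for $1\le i\le n$, such that
$$\Phi(x_i,y_i)=u_i+p_i,\qquad \Phi(x_i,y_j)<u_i+p_j-\epsilon\quad(i\ne j).\tag{1}$$
The *rank* $R(\epsilon)$ is the supremum of the sizes of $\epsilon$-matchings.

In words, $n$ outcomes can be priced so that each of $n$ buyers prefers their own by more than $\epsilon$. Condition (1) is symmetric in the two variables.

For $z=(x,y)$ and $z'=(x',y')$, put
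$$\Delta(z,z')=\Phi(x,y)+\Phi(x',y')-\Phi(x,y')-\Phi(x',y).$$
Any two pairs of an $\epsilon$-matching satisfy
$$\Delta(z_i,z_j)>2\epsilon .\tag{2}$$
In the standard setting this forces $|x_i-x_j|\ge c\epsilon$, so $R(\epsilon)=O(\epsilon^{-d})$.

## 4 Method: Pruning Generalized Convex Functions

A layer with more than $R(\epsilon)$ branches has one that can be deleted at a loss of at most $\epsilon$. Repeating this is of little use, because the losses add up. Our first result shows that they need not.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=2^{\operatorname{tow}(j)}$. Let $\log^*r$ be the least $j$ with $\operatorname{tow}(j)\ge r$.

**Theorem 4.1 (Pruning).** *For every kernel and every $\epsilon>0$, we have $W_Y(\epsilon)\ge R(\epsilon)$. If $r=R(\epsilon)$ is finite, then*
$$W_Y(2\epsilon)\le 2r\log_2(8r),\qquad W_Y\big((2+\log^*r)\,\epsilon\big)\le16r .$$

*Proof.* Deferred to Appendix A.2.

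The same bounds hold for $W_X$, with the same $R$. Combining the two sides answers our question.

**Corollary 4.2 (Duality).** *If $W_Y(\epsilon)\le n$, then $W_X(2\epsilon)\le2n\log_2(8n)$.*

The doubling of the error in Theorem 4.1 cannot be avoided.

**Proposition 4.3 (The factor 2 is optimal).** *For every $\gamma\in[1,2)$ there are $\epsilon>0$ and $r<\infty$ such that $W_Y(\gamma\epsilon)$ is unbounded over finite kernels with $R(\epsilon)\le r$.*

*Proof.* Deferred to Appendix A.2.

The logarithm can be removed unless the rank grows like a tower as the margin shrinks.

**Theorem 4.4 (Rates).** *For every kernel,*
$$R(\epsilon)\ \le\ W_Y(\epsilon)\ \le\ 16\left\lceil\sup_{j\ge0}\frac{R(2^{-j-1}\epsilon)}{\operatorname{tow}(j)}\right\rceil .$$
*In particular, let $\psi:(0,1]\to[1,\infty)$ satisfy $\psi(\epsilon/2)\le D\psi(\epsilon)$ for some constant $D$. Then*
$$W_Y=O(\psi)\iff R=O(\psi)\iff W_X=O(\psi).$$

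*Proof.* Deferred to Appendix A.2.

One might hope to do better by moving the support points or by changing the architecture. The rank limits both. Recall that a class has pseudo-dimension at least $n$ if, at some $n$ points, its members realize all $2^n$ sign patterns relative to fixed thresholds.

**Theorem 4.5 (Optimality of the layer).**

1. *A class that contains a uniform $\epsilon/2$-approximation of every layer has pseudo-dimension at least $R(\epsilon)$.*
2. *Let $(h_\theta)_{\theta\in\mathbb R^P}$ be any family of functions. Suppose that $\|h_{\theta(f)}-f\|_\infty\le\epsilon/2$ for all $f\in\mathcal C^Y(X)$, with $\theta(f)$ continuous for the uniform distance. Then $P\ge R(\epsilon)$.*
3. *In the standard setting, $w_Y(\epsilon)\ge c\,R(4\epsilon)/\ln(1/\epsilon)$ for $\epsilon\le1/2$. Hence $w_Y,w_X,W_Y,W_X$ all have the same exponent as $R$, namely*
$$\kappa(\Phi)=\limsup_{\epsilon\to0}\frac{\ln R(\epsilon)}{\ln(1/\epsilon)} .$$

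*Proof.* Deferred to Appendix A.2.

These are worst-case statements. Depth may still help for particular functions.

*Remark 4.6.* Part 3 must depend on the dimensions, which is why Corollary 4.2 concerns pruning. Take $X=\{1,\dots,n\}$, $Y=[0,1]^n$ and $\Phi(i,y)=y_i$. Every GCF on $X$ has oscillation at most 1, so it is a single branch. On the other side, approximating $\max_i y_i$ with error below $1/2$ requires $n$ branches.

To find a pruning rate, it now suffices to count the pairs in a matching. For smooth kernels the answer can be far below what the dimensions suggest.

**Theorem 4.7 (Kernels of constant rank).** *Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^m$ be compact with nonempty interiors. Suppose that, on a neighborhood of $X\times Y$, the kernel is $C^\infty$ and $\nabla^2_{xy}\Phi$ has constant rank $k\ge1$. Then, as $\epsilon\to0$,*
$$R(\epsilon)\asymp W_Y(\epsilon)\asymp W_X(\epsilon)\asymp\epsilon^{-k/2}.$$

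*Proof.* Deferred to Appendix A.2.

The null directions in $x$ may vary with $y$, so the kernel need not depend on only $k$ features of either variable.

*Remark 4.8 (Gradients).* In the standard setting, suppose that $X$ is a convex body and that the sections $\Phi(\cdot,y)$ are semiconvex with a common constant. On each chord parallel to an axis, the derivative of a GCF then has uniformly bounded size and total variation. Integrating by parts on these chords gives
$$\|\nabla f-\nabla h\|_{L^2(X)}^2\le C\|f-h\|_\infty\qquad(f,h\in\mathcal C^Y(X)).$$
So in Theorem 4.7, with $X$ convex, $n$ branches approximate gradients in $L^2$ at the rate $n^{-1/k}$.

In training, the maximum is usually replaced by the *smoothed layer* $F=\tau^{-1}\ln\sum_i e^{\tau g_i}$. Branch $i$ then has weight $\sigma_i=e^{\tau(g_i-F)}$. Many small weights can matter collectively, so we allow the retained intercepts to change.

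**Theorem 4.9 (Smoothed layers).** *For every kernel and every smoothed layer,*
$$\sum_i\sup_{x\in X}\sigma_i(x)\le e\,R(1/\tau).$$
*In the standard setting, let $\tau\ge1$ and $0<\delta\le1/2$. There is a smoothed layer $H$ with the same $\tau$, using at most $C R(1/\tau)\,\delta^{-2}\ln(\tau/\delta)$ of the support points of $F$, such that $\|F-H\|_\infty\le\delta/\tau$. If $\Phi$ is $C^2$ near $X\times Y$, one can also ensure $\|\nabla F-\nabla H\|_\infty\le C\delta$.*

*Proof.* Deferred to Appendix A.2.

### 4.1 Tournament Analogy

Say that branch $i$ beats branch $j$ if $g_j\le g_i+\epsilon$ everywhere. When $R(\epsilon)=1$, one of any two branches beats the other, so the relation contains a tournament. A tournament need not have a small set of players who together beat everyone. It always has a player who reaches everyone in two steps (Landau, 1953), and that one branch is within $2\epsilon$ of the whole layer.

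For larger rank, a branch may be dominated by a group of others and by no single member of the group. Theorem 4.1 extends Landau's theorem to this situation.

## 5 Applications of Pruning

### 5.1 Optimal Transport

We work in the standard setting. For marginals $\mu,\eta$, let
$$\mathrm{OT}=\max_{\pi\in\Pi(\mu,\eta)}\mathbb E_\pi\Phi,\qquad 
\mathrm{OT}_\tau=\max_{\pi\in\Pi(\mu,\eta)}\big\{\mathbb E_\pi\Phi-\tau^{-1}\mathrm{KL}(\pi\,|\,\mu\otimes\eta)\big\}.$$
By Theorem 4.5, the worst-case exponent is the same whichever Kantorovich potential is parameterized. That exponent also measures the bias of entropic regularization.

**Theorem 5.1 (Entropic bias).** *For all marginals and all $\epsilon,\tau>0$,*
$$0\le\mathrm{OT}-\mathrm{OT}_\tau\le\epsilon+\tau^{-1}\ln W_Y(\epsilon).$$
*Moreover,*
$$\limsup_{\tau\to\infty}\ \frac{\tau}{\ln\tau}\ \sup_{\mu,\eta}\,(\mathrm{OT}-\mathrm{OT}_\tau)=\kappa(\Phi).$$

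*Proof.* Deferred to Appendix A.2.

For the kernels of Theorem 4.7, taking $\epsilon=1/\tau$ bounds the bias by $\frac k2\frac{\ln\tau}\tau+O(1/\tau)$. Nenna and Pegon (2023, Proposition 4.2) prove the lower bound $\frac k2\frac{\ln\tau}\tau-O(1/\tau)$ for $C^2$ costs of mixed-Hessian rank at least $k$ and compactly supported marginals with bounded densities. The two bounds match. Their general upper bound has $\min(d,m)$ in place of $k$.

### 5.2 Mechanism Design

A finite menu offers outcomes $y_i$ at prices $p_i$. Type $x$ picks an item maximizing $g_i(x)=\Phi(x,y_i)-p_i$, or leaves with utility zero. Let $b_i$ be the seller's profit from item $i$.

Pruning preserves the buyer's utility. To preserve profit as well, we combine it with the discounting argument attributed to Nisan in Chawla et al. (2007).

**Proposition 5.2 (Short menus).** *Let all $b_i\le1$ and $0<\delta<1$. There is a menu with at most $W_Y(\delta^2)$ items whose profit from each type is at least the original profit minus $2\delta$, however ties are broken.*

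*Proof.* Deferred to Appendix A.2.

The new menu does not depend on the distribution of types.

## 6 Examples

The table covers the kernels in the experiments of Nehzati (2025), together with the Euclidean distance. Both variables lie in $\mathbb R^d$, with $d\ge2$.

| Kernel | Domains | Order of $R$, $W_Y$, $W_X$ |
|---|---|---|
| $\langle x,y\rangle$ or $\pm\lVert x-y\rVert^2$ | cubes | $\epsilon^{-d/2}$ |
| $\pm\lVert x-y\rVert$ | disjoint closed balls | $\epsilon^{-(d-1)/2}$ |
| $-\lVert x-y\rVert$ | the same cube | $\epsilon^{-d}$ |
| $\sum_l\max(y_l-x_l,0)$ | cubes | bounded |

The first two rows follow from Theorem 4.7. In the second, the mixed Hessian is a nonzero multiple of the projection orthogonal to $x-y$.

The last two rows follow from Theorem 4.4. In the third, points $x_i=y_i$ at mutual distances above $\epsilon$ form a matching with $u_i=p_i=0$. In the fourth, the kernel equals $\max_{A\subseteq\{1,\dots,d\}}\sum_{l\in A}(y_l-x_l)$. Two pairs with the same maximizing set $A$ have $\Delta\le0$, so (2) gives $R(\epsilon)\le2^d$.

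## 7 Conclusion

The pruning width of a generalized convex layer is governed by the rank of its kernel. It is therefore nearly the same on both sides, and no continuous parameterization improves its exponent.

Two questions remain open. We do not know whether $W_Y(C\epsilon)\le C\,R(\epsilon)$ holds for all kernels with an absolute constant $C$. Theorem 4.1 misses this by an iterated logarithm. We also do not know whether Theorem 4.7 holds when the mixed Hessian has maximal rank $k$ but its rank is not constant.

## References

- Balázs, G., György, A., Szepesvári, C. (2015). Near-optimal max-affine estimators for convex regression. *AISTATS*.
- Brakensiek, J., Guruswami, V. (2025). Redundancy is all you need. *STOC*.
- Bronshtein, E., Ivanov, L. (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Carlier, G., Pegon, P., Tamanini, L. (2023). Convergence rate of general entropic optimal transport costs. arXiv:2206.03347.
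- Chawla, S., Hartline, J., Kleinberg, R. (2007). Algorithmic pricing via virtual valuations. *EC*.
- Chvátal, V., Lovász, L. (1974). Every directed graph has a semi-kernel. *Hypergraph Seminar*.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42.
- Develin, M., Santos, F., Sturmfels, B. (2005). On the rank of a tropical matrix. *Combinatorial and Computational Geometry*.
- DeVore, R., Howard, R., Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.
- Dudley, R. (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Erdős, P. (1963). On a problem in graph theory. *Math. Gazette* 47.
- Gärtner, B., Welzl, E. (2001). A simple sampling lemma. *Discrete Comput. Geom.* 25.
- Gaubert, S., McEneaney, W., Qu, Z. (2011). Curse of dimensionality reduction in max-plus based approximation methods. arXiv:1109.5241.
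- Hundrieser, S., Staudt, T., Munk, A. (2024). Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434.
- Landau, H. (1953). On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.* 15.
- Langberg, M., Schulman, L. (2010). Universal ε-approximators for integrals. *SODA*.
- McCann, R., Pass, B., Warren, M. (2012). Rectifiability of optimal transportation plans. *Canad. J. Math.* 64.
- Moran, S., Yehudayoff, A. (2016). Sample compression schemes for VC classes. *J. ACM* 63.
- Nehzati, M. (2025). Universal representation of generalized convex functions and their gradients. arXiv:2509.04477.
- Nenna, L., Pegon, P. (2023). Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023.
- Pirani, F. (2026). DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319.
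- Rudelson, M., Vershynin, R. (2006). Combinatorics of random processes and sections of convex bodies. *Ann. of Math.* 164.

## A Appendix

### A.1 Useful Properties of Pruning

Fix a layer $(g_i)_{i\in I}$, a number $\epsilon>0$ and an integer $r\ge R(\epsilon)$. The set of branches *covered* by $S\subseteq I$ is
$$\operatorname{cov}(S)=\{i\in I:\ g_i\le f_S+\epsilon\text{ on }X\}.$$
It contains $S$ and increases with $S$.

**Lemma A.1 (Halving).** *For every finite measure $\nu$ on $I$ and every integer $q\ge0$, there is $S$ with*
$$|S|\le(2r-1)q,\qquad \nu(I\setminus\operatorname{cov}(S))\le2^{-q}\nu(I).$$

*Proof.* Consider $q=1$. We may assume that $\nu$ is a probability measure. Draw $i_1,\dots,i_{2r}$ independently from $\nu$. Call position $l$ *exposed* if $i_l$ is not covered by the draws in the other positions. Each exposed $l$ has a point $x_l$ with
$$g_{i_l}(x_l)>g_{i_j}(x_l)+\epsilon\qquad(j\ne l).$$
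With $u_l=g_{i_l}(x_l)$, the exposed positions form an $\epsilon$-matching. So at most $r$ positions are exposed.

By symmetry, the last position is exposed with probability at most $1/2$. This probability is the expected measure left uncovered by the first $2r-1$ draws, so some outcome of those draws works.

For larger $q$, repeat with $\nu$ restricted to the uncovered branches, and take the union of the sets obtained. ∎

**Lemma A.2 (One step).** *If $|I|\le n$ and $n\ge r$, the layer can be pruned within $\epsilon$ to at most $2r\log_2(2n/r)$ branches.*

*Proof.* Apply Lemma A.1 to counting measure with $q=\lfloor\log_2(n/r)\rfloor$. At most $2r$ branches remain uncovered. Adding them to $S$ gives a set of size at most $2r(q+1)$ that covers $I$. ∎

**Lemma A.3 (Two steps).** *The layer can be pruned within $2\epsilon$ to at most $2r\log_2(8r)$ branches.*

*Proof.* Consider the finite zero-sum game in which one player picks $T\subseteq I$ with $|T|\le2r-1$ and the other picks $i\in I$. The first player wins if $i\in\operatorname{cov}(T)$. By Lemma A.1 and the minimax theorem, there is a random such $T$ with
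$$\Pr[i\in\operatorname{cov}(T)]\ge\tfrac12\qquad\text{for every }i\in I.$$

Put $\nu(j)=\Pr[j\in T]$, so that $\nu(I)<2r$. Apply Lemma A.1 to $\nu$ with $q=\lceil\log_2(4r)\rceil$. This gives a deterministic set $S$ with $|S|\le2r\log_2(8r)$ and
$$\Pr[T\not\subseteq\operatorname{cov}(S)]\le\nu(I\setminus\operatorname{cov}(S))<\tfrac12 .$$
Hence, for each $i$, some realization of $T$ both covers $i$ and is covered by $S$. For that realization, $g_i\le f_T+\epsilon\le f_S+2\epsilon$. ∎

**Lemma A.4 (Descent).** *Let $\rho$ be a positive integer with $R(\delta)\le\rho\operatorname{tow}(j)$. A layer with at most $16\rho\operatorname{tow}(j+1)^2$ branches can be pruned within $\delta$ to at most $16\rho\operatorname{tow}(j)^2$ branches.*

*Proof.* Put $t=\operatorname{tow}(j)$. Apply Lemma A.2 at accuracy $\delta$, with $r=\rho t$ and $n=16\rho\,4^t$. The number of branches kept is at most
$$2\rho t\log_2(32\cdot4^t/t)\le2\rho t(5+2t)\le16\rho t^2 .\qquad∎$$

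### A.2 Proofs

**Proof of Theorem 4.1.** Given an $\epsilon$-matching, form the layer with branches $\Phi(\cdot,y_i)-p_i$. Omitting branch $i$ loses more than $\epsilon$ at $x_i$. Thus $W_Y(\epsilon)\ge R(\epsilon)$.

The first upper bound is Lemma A.3. For the second, let $J=\log^*r$. Lemma A.3 leaves at most $2r\log_2(8r)\le16r\operatorname{tow}(J)^2$ branches. Apply Lemma A.4 with $\rho=r$ and $\delta=\epsilon$, for $j=J-1,\dots,0$. At most $16r$ branches remain, and the total loss is at most $(2+J)\epsilon$. ∎

**Proof of Proposition 4.3.** Choose $\theta>0$ such that $\epsilon=1+\theta$ satisfies $\gamma\epsilon<2$. For every $N$ there is a finite tournament in which any set of at most $N$ vertices is beaten by a common vertex (Erdős, 1963). Let $X=Y$ be its vertex set, and define
$$\Phi(x,y)=\begin{cases}0&\text{if }x=y,\\-1&\text{if }y\text{ beats }x,\\-2&\text{if }x\text{ beats }y.\end{cases}$$
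The layer with all support points and zero intercepts is identically zero. Any $N$ of its branches equal $-2$ at a common point. So $W_Y(\gamma\epsilon)>N$.

Now take an $\epsilon$-matching. Two pairs with $x_i\ne y_i$ would have $\Delta\le2$, contradicting (2), so there is at most one such pair. The other pairs are distinct vertices $x_i=y_i$ with $u_i=-p_i$. If $y_j$ beats $y_i$, the two inequalities in (1) give
$$\theta<p_j-p_i<1-\theta .$$
These prices are therefore $\theta$-separated and lie in an interval of length 1. Hence $R(\epsilon)\le2+1/\theta$, independently of $N$. ∎

**Proof of Theorem 4.4.** Let $\rho$ be the ceiling in the statement, which we may assume finite. Any given layer has at most $16\rho\operatorname{tow}(J)^2$ branches for some $J$. Apply Lemma A.4 with $\delta=2^{-j-1}\epsilon$, for $j=J-1,\dots,0$. At most $16\rho$ branches remain, and the total loss is less than $\epsilon$.

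If $R\le A\psi$, then $R(2^{-j-1}\epsilon)\le AD^{j+1}\psi(\epsilon)$. Since $D^{j+1}/\operatorname{tow}(j)$ is bounded in $j$, we get $W_Y=O(\psi)$. The converse follows from $R\le W_Y$, and the statement for $W_X$ follows by symmetry. ∎

**Proof of Theorem 4.5.** Take an $\epsilon$-matching of size $n$. Its inequalities are strict, so it is a $\delta$-matching for some $\delta>\epsilon$. For $t\in Q=[-\delta/2,\delta/2]^n$, set
$$f_t=\max_j\{\Phi(\cdot,y_j)-p_j+t_j\}.$$
By (1), $f_t(x_i)=u_i+t_i$. It follows that $\|f_t-f_s\|_\infty=\|t-s\|_\infty$.

*Part 1.* As $t$ ranges over the vertices of $Q$, the approximations of $f_t$ realize every sign pattern relative to the thresholds $u_i$.

*Part 2.* If $P<n$, the Borsuk–Ulam theorem gives $t\in\partial Q$ with $\theta(f_t)=\theta(f_{-t})$. Then $\delta=\|f_t-f_{-t}\|_\infty\le\epsilon$, a contradiction.

*Part 3.* Use a $4\epsilon$-matching of size $n=R(4\epsilon)$, with $4\epsilon<\delta\le3$. Shift the $u_i$ and $p_i$ in opposite directions so that $p_1=0$. Every layer has oscillation at most $2\|\Phi\|_\infty$, and $f_t(x_1)=\Phi(x_1,y_1)+t_1$. Hence $\|f_t\|_\infty\le C$.

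Approximate $f_t$ within $\epsilon$ using $w=w_Y(\epsilon)$ branches, and discard those that never attain the maximum. The remaining intercepts are bounded by a constant. Branches with such intercepts have a uniform $\epsilon$-net of size at most $(C/\epsilon)^{m+1}$. So each $f_t$ is within $2\epsilon$ of one of $(C/\epsilon)^{(m+1)w}$ fixed functions. The $2^n$ functions at the vertices of $Q$ are more than $4\epsilon$ apart, which gives
$$2^n\le(C/\epsilon)^{(m+1)w}.$$
This is the lower bound. Equality of the exponents follows from $w_Y\le W_Y$, Theorem 4.1 and symmetry. ∎

**Proof of Theorem 4.7.** By Theorem 4.4, it suffices to show that $R(\epsilon)\asymp\epsilon^{-k/2}$. Near a given point, which we move to the origin, make separate linear changes of variables $x=(s,a)$ and $y=(t,b)$, with $s,t\in\mathbb R^k$. Choose them so that the mixed Hessian at the origin is the bilinear form $\langle s,t\rangle$.

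*Lower bound.* Work at an interior point, and let $\phi(s,t)$ be the restriction of $\Phi$ to $a=b=0$. Put $U(s)=\phi(s,0)+|s|^2$. The implicit function theorem gives $t(s)$, with $t(0)=0$, such that $\nabla_s\phi(s,t(s))=\nabla U(s)$.

On a small ball, $s'\mapsto U(s')-\phi(s',t(s))$ has Hessian at least the identity and a critical point at $s$. Choose $c\epsilon^{-k/2}$ points $s_i$ in this ball at mutual distances at least $2\sqrt\epsilon$. Set $u_i=U(s_i)$ and $p_i=\phi(s_i,t(s_i))-u_i$. Then
$$\phi(s_i,t(s_j))\le u_i+p_j-\tfrac12|s_i-s_j|^2,$$
so these points give an $\epsilon$-matching.

*Upper bound.* By compactness, it suffices to count the pairs of a matching in a fixed small neighborhood of the origin. The two-form
$$\omega=\sum_{i,j}\Phi_{x_iy_j}\,dx_i\wedge dy_j=d\Big(\sum_j\Phi_{y_j}\,dy_j\Big)$$
is closed and has constant rank, so its kernel is involutive. That kernel is $N_X\oplus N_Y$, where $N_X$ and $N_Y$ are the left and right null spaces of the mixed Hessian.

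By the Frobenius theorem there are smooth local coordinates $(\zeta,a,b)$, ranging over a product of balls, in which the leaves are the sets $\zeta=\text{const}$. We normalize them so that $\zeta=(s,t)$ when $a=b=0$. Each leaf is a graph $s=S(a,b)$, $t=T(a,b)$.

We claim that each leaf is a product. Its tangent vector in a $b$-direction $v$ has $x$-component $(S_bv,0)$, which must lie in $N_X$. The block $\nabla^2_{st}\Phi$ is invertible near the origin, so $S_bv=0$. Likewise $T_a=0$. The leaf is therefore $L_X\times L_Y$, where $L_X=\{(S(a),a)\}$ and $L_Y=\{(T(b),b)\}$.

For $x\in L_X$, the tangent vectors of $L_Y$ lie in $N_Y$, so $\nabla_x\Phi(x,\cdot)$ is constant on $L_Y$. Likewise, for $y\in L_Y$, $\nabla_y\Phi(\cdot,y)$ is constant on $L_X$. For $z,z'$ on the same leaf, it follows that
$$\nabla_{x'}\Delta=\nabla_x\Phi(x',y')-\nabla_x\Phi(x',y)=0,\qquad
\nabla_{y'}\Delta=\nabla_y\Phi(x',y')-\nabla_y\Phi(x,y')=0 .$$
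Since $\Delta(z,z)=0$ and the leaf is connected, $\Delta(z,z')=0$ as well.

Thus $\Delta$ and its gradient in $\zeta'$ vanish whenever $\zeta'=\zeta$. Write $\zeta'-\zeta=(\alpha,\beta)\in\mathbb R^k\times\mathbb R^k$ and apply Taylor's formula in $\zeta'$, with all other coordinates fixed. At $z=z'=0$ the quadratic term is $\langle\alpha,\beta\rangle$. By continuity of the second derivatives, on a small enough neighborhood,
$$\Delta(z,z')\le\langle\alpha,\beta\rangle+\tfrac12\big(|\alpha|^2+|\beta|^2\big)=\tfrac12|\alpha+\beta|^2 .$$
Map each point to the sum of the two halves of its coordinate $\zeta$. By (2), the pairs of a matching go to $2\sqrt\epsilon$-separated points of a bounded subset of $\mathbb R^k$. There are $O(\epsilon^{-k/2})$ of them. ∎

**Proof of Theorem 4.9.** We use the Gumbel-max representation of the weights. Fix any points $x_i\in X$. Let $E_i$ be independent standard exponential variables, and raise the intercept of branch $i$ by $\tau^{-1}\ln E_i$. Branch $i$ then exceeds every other branch at $x_i$ by more than $1/\tau$ exactly when
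$$eE_i/\sigma_i(x_i)<E_j/\sigma_j(x_i)\qquad\text{for all }j\ne i.$$
This event has probability
$$\frac{\sigma_i(x_i)/e}{\sigma_i(x_i)/e+1-\sigma_i(x_i)}\ \ge\ \frac{\sigma_i(x_i)}e .$$
The indices for which it occurs form a $1/\tau$-matching. Taking expectations gives $\sum_i\sigma_i(x_i)\le eR(1/\tau)$, which proves the first claim.

Let $s_i=\sup_x\sigma_i(x)$ and $\Sigma=\sum_is_i$. Draw $i_1,\dots,i_n$ independently with probabilities $s_i/\Sigma$, and define
$$H=\frac1\tau\ln\sum_{l=1}^n\frac{\Sigma}{ns_{i_l}}\,e^{\tau g_{i_l}} .$$
At a fixed point, $e^{\tau(H-F)}$ is the average of the variables $Z_l=\Sigma\sigma_{i_l}/s_{i_l}$. They lie in $[0,\Sigma]$, with mean 1 and second moment at most $\Sigma$. In the $C^2$ case, $e^{\tau(H-F)}\nabla H$ is the average of the vectors $Z_l\nabla g_{i_l}$, whose mean is $\nabla F$.

By Bernstein's inequality, each coordinate of these averages is within $\delta/4$ of its mean, except with probability at most $2\exp(-cn\delta^2/\Sigma)$. For $n=\lceil C\Sigma\delta^{-2}\ln(\tau/\delta)\rceil$, some draw satisfies all these bounds on a net of $X$ with mesh $c\delta/\tau$. On the net, $\tau|H-F|\le\delta/2$ and, in the $C^2$ case, $|\nabla H-\nabla F|\le C\delta$.

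The functions $\tau F$ and $\tau H$ are $C\tau$-Lipschitz, as are $\nabla F$ and $\nabla H$ in the $C^2$ case. The stated bounds therefore hold on all of $X$. ∎

**Proof of Theorem 5.1.** The bias is nonnegative because $\mathrm{KL}\ge0$. For the upper bound, suppose first that both marginals have finite support. Let $\pi$ range over the laws on $\operatorname{supp}\mu\times\operatorname{supp}\eta$ with first marginal $\mu$. On this compact convex set, the mutual information $\mathcal I(\pi)$ is continuous and convex. The minimax theorem gives
$$\mathrm{OT}_\tau=\inf_p\max_\pi\big\{\mathbb E_\pi[\Phi(x,y)-p(y)]+\mathbb E_\eta p-\tau^{-1}\mathcal I(\pi)\big\}.$$

Given $p$, prune the layer $f=\max_{y\in\operatorname{supp}\eta}\{\Phi(\cdot,y)-p(y)\}$ within $\epsilon$, and send each $x$ to a best retained support point. This law has $\mathcal I(\pi)\le\ln W_Y(\epsilon)$. The inner maximum is therefore at least
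$$\mathbb E_\mu f+\mathbb E_\eta p-\epsilon-\tau^{-1}\ln W_Y(\epsilon),$$
and $\mathbb E_\mu f+\mathbb E_\eta p\ge\mathrm{OT}$ by weak duality.

General marginals are weak limits of finitely supported ones. Along such a sequence $\mathrm{OT}$ converges, and the entropic optimizers have a subsequence converging to a coupling. The bound passes to the limit by joint lower semicontinuity of $\mathrm{KL}$.

Taking $\epsilon=1/\tau$ shows that the limit superior is at most $\kappa(\Phi)$. For the converse we may assume $\kappa(\Phi)>0$. Take uniform marginals on the two sides of an $\epsilon$-matching of size $n=R(\epsilon)$. The points on each side are distinct by (2). By (1), the diagonal coupling is optimal, and any coupling loses at least $\epsilon$ times its off-diagonal mass. The Gibbs variational inequality gives
$$\mathrm{OT}-\mathrm{OT}_\tau\ge-\tau^{-1}\ln\big(n^{-1}+e^{-\tau\epsilon}\big).$$
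For $\tau=(\ln n)/\epsilon$, the right side equals $\tau^{-1}\ln(n/2)$. Along a sequence $\epsilon\to0$ attaining $\kappa(\Phi)$, we have $\ln\tau\sim\ln(1/\epsilon)$. This proves the converse. ∎

**Proof of Proposition 5.2.** Lower each price $p_i$ by $\delta b_i$, and prune the resulting layer $(g_i+\delta b_i)$ within $\delta^2$. Treat leaving as an option that is always available, with $g=b=0$.

Suppose that type $x$ chose $i$ originally and chooses $j$ now. Then
$$g_i(x)\ge g_j(x),\qquad g_j(x)+\delta b_j\ge g_i(x)+\delta b_i-\delta^2 .$$
Adding these gives $b_j\ge b_i-\delta$. Since $b_i\le1$, the new profit satisfies
$$(1-\delta)b_j\ge(1-\delta)(b_i-\delta)\ge b_i-2\delta .\qquad∎$$
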